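\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\mathbb S^{d-1}}
\numberwithin{equation}{section}

\begin{document}

\title{Critical relaxation ratio and index-robust global convergence of constrained high-index saddle dynamics for nearly quadratic energies on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained high-index saddle dynamics moves the position at a rate $\alpha$ and relaxes the direction vectors at a rate $\beta$. The ratio $\beta/\alpha$ does not affect linear stability, and a large ratio looks harmless because it makes the directions more accurate. We determine how large it can be before global convergence on the sphere $\Sp$ is lost. We consider energies close to a quadratic form with simple eigenvalues, and let $\varepsilon$ bound the deviations of the gradient and of the Hessian (in the Frobenius norm), relative to the least eigenvalue gap. If $\varepsilon\le c$ and $\beta/\alpha\le c^2\varepsilon^{-2}$, then for each $1\le k\le d-2$ the index-$k$ dynamics converges to an index-$k$ saddle point from almost every initial value. Conversely, for each $0<\varepsilon\le1$ one such energy has an attracting cycle for all $\beta/\alpha\ge C\varepsilon^{-2}$. The constants $c$ and $C$ are independent of the index and the dimension. For $\alpha=\beta$, the Frobenius norm can be replaced by the spectral norm. Convergence and its failure both carry over to the Euler scheme with retraction, vector transport and orthonormalization, provided the step size is below a problem-dependent bound.
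\end{abstract}

\section{Introduction}
High-index saddle dynamics \cite{YinSISC} extends the gentlest ascent dynamics \cite{EZho} to saddle points of a prescribed Morse index $k$, and its constrained version \cite{YinHua} treats problems such as the Thomson problem and Bose--Einstein condensation. The position ascends along $k$ direction vectors and descends in the remaining directions, while the direction vectors relax towards eigenvectors of the Hessian. Two relaxation parameters, $\alpha$ for the position and $\beta$ for the directions, set the speeds of these motions.

Zhang, Zhang and Zheng \cite{ZZZ} analyzed a discretization on the unit sphere $\Sp$ over a finite time interval. Their error estimates assume $\alpha=\beta$, and their index-robust estimate, whose constant is free of $k$, assumes
\begin{equation}\label{old}
\alpha=\beta\le Q_0/k .
\end{equation}
Other schemes are treated in \cite{ZZZsemi,ZZZund}. For long times, the linear stability proved in \cite{YinHua} has been complemented by local convergence theorems for discrete constrained dynamics, due to Du and Shi \cite{DuShi} and to Hu and Grazioli \cite{HuGra}. Without constraints, Shi, Zhang, Zheng and Zhu \cite{Shi} give an explicit neighborhood of attraction, which shrinks with $k$ and does not involve the relaxation parameters. Far from a saddle point, Levitt and Ortner \cite{Lev} showed that index-$1$ dynamics with fast relaxation can be trapped near a point where two eigenvalues of the Hessian cross.

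In the continuous dynamics the inequality in (\ref{old}) only changes the unit of time, but the equality $\alpha=\beta$ determines the trajectories. We ask what this equality is worth: \emph{how far can $\beta/\alpha$ move away from $1$ before the dynamics stops finding saddle points, and does the answer deteriorate with the index?} To our knowledge, this question has not been addressed.

We answer it for energies at relative distance at most $\varepsilon$ from a quadratic form with simple eigenvalues, the Hessian being measured in the Frobenius norm (Assumption A below). Call the dynamics \emph{globally convergent} if every solution tends to a steady state and, for almost every initial value, the position tends to an index-$k$ saddle point. Let $r_*(\varepsilon,d,k)$ be the supremum of all $r$ such that this holds for every such energy whenever $0<\beta/\alpha\le r$. We prove that there are absolute constants $c,C>0$ with
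\begin{equation}\label{main}
c^2\varepsilon^{-2}\le r_*(\varepsilon,d,k)\le C\varepsilon^{-2},\qquad 0<\varepsilon\le c,\quad 1\le k\le d-2 .
\end{equation}
Within this class, slow relaxation of the directions never destroys convergence, whereas fast relaxation can. In particular, there are energies arbitrarily close to a quadratic form for which $\alpha=\beta$ gives global convergence and every sufficiently large ratio gives an attracting cycle. For $\alpha=\beta$ we also show that closeness of the Hessians in the spectral norm suffices, again with an absolute constant.

For fixed $d$, $k$ and $\beta/\alpha$, and an unspecified small perturbation, convergence is to be expected from the gradient structure of matrix flows of Brockett type \cite{Bro}. The difficulty in (\ref{main}) is uniformity. The number of steady states can be exponential in $d$, the critical values of the natural Lyapunov function are not separated, the Hessian has no bound independent of $d$, and the two time scales may be far apart in either order. We therefore bound from below the gain of a corrected Lyapunov function during each passage between steady states. For the upper bound we place the mechanism of \cite{Lev} at an eigenvalue crossing that the quadratic energy already has on the sphere, and prove that the resulting cycle is stable in all the remaining directions.

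Section 2 describes the dynamics and the scheme, and Section 3 collects auxiliary estimates. The lower and upper bounds in (\ref{main}) are proved in Sections 4 and 5. Section 6 treats $\alpha=\beta$ in the spectral norm, and Section 7 lists what remains open.

\section{Constrained high-index saddle dynamics and its discretization}
\subsection{Formulation with two relaxation parameters}
Let $E\in C^3(\mathbb R^d)$, $F=-\nabla E$, $H=-\nabla^2E$, $1\le k\le d-2$ and $\alpha,\beta>0$. On the compact manifold $\mathcal V$ of orthonormal tuples $z=(x,v_1,\dots,v_k)$ we consider
\begin{equation}\label{sd}
\left\{
\begin{aligned}
\dot x&=\alpha\Big(I-xx^\top-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\dot v_i&=\beta\Big(I-xx^\top-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)H(x)v_i+\alpha\,xv_i^\top F(x),\quad 1\le i\le k .
\end{aligned}\right.
\end{equation}
``Almost every'' refers to the volume measure on $\mathcal V$.

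\begin{remark}
In \cite{ZZZ} the last term of (\ref{sd}) has the coefficient $\beta$. That choice gives $\frac{d}{dt}(x^\top v_i)=(\beta-\alpha)v_i^\top F$ on $\mathcal V$, so the coefficient must be $\alpha$ if $\mathcal V$ is to be invariant. The two forms agree under the hypothesis $\alpha=\beta$ of the error estimates in \cite{ZZZ}.
\end{remark}

Define
\[
P=\sum_{i=1}^kv_iv_i^\top,\quad N=I-xx^\top-P,\quad S=P-N,\quad g=(I-xx^\top)F(x),\quad R=NH(x)P .
\]
The matrix $(v_j^\top\dot v_i)$ is skew-symmetric and does not contribute to $\dot P$. Hence $(x,P)$ solves the closed system
\begin{equation}\label{red}
\dot x=-\alpha Sg,\qquad \dot P=\beta(R+R^\top)+\alpha(xg^\top P+Pgx^\top)
\end{equation}
on the manifold $\mathcal M$ of all such pairs; compare \cite{HuGra}. It follows that
\begin{equation}\label{Sdot}
\dot N=-\beta(R+R^\top)-\alpha(xg^\top N+Ngx^\top),\qquad
\dot S=2\beta(R+R^\top)+\alpha(xg^\top+gx^\top).
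\end{equation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

\medskip
\noindent\textbf{Assumption A:} There are $\gamma>0$, $\varepsilon\ge0$ and a symmetric matrix $A$, with eigenvalues satisfying $a_j-a_{j+1}\ge\gamma$ for $1\le j<d$, such that
\[
\|F(x)-Ax\|\le\varepsilon\gamma,\qquad \|H(x)-A\|_F\le\varepsilon\gamma,\qquad x\in\Sp .
\]

\noindent\textbf{Assumption B:} The same holds with $\|H(x)-A\|$ in place of $\|H(x)-A\|_F$.
\medskip

Assumption A implies Assumption B. Neither restricts $\|A\|$ or the size of the third derivatives. For example, $E=-\frac12x^\top Ax+\frac q4\sum_jx_j^4$ satisfies Assumption A with $\varepsilon=3|q|/\gamma$ in every dimension.

After rescaling $E,\alpha,\beta$ and rotating the coordinates, we take $\gamma=1$ and $A=\operatorname{diag}(a_1,\dots,a_d)$, with coordinate vectors $e_j$. Put $b(x)=F(x)-Ax$. Under Assumption B, integration along a great circle gives
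\begin{equation}\label{b}
\|b(x)\|\le\varepsilon,\qquad \|b(x)-b(x')\|\le2\varepsilon\|x-x'\|,\qquad x,x'\in\Sp .
\end{equation}
Throughout, $Q$ denotes an \emph{absolute} constant that may change from line to line, and ``$\varepsilon$ is small'' means that $\varepsilon$ is below an absolute constant.

\subsection{Numerical scheme}
One step $\Psi_\tau:(x,v_1,\dots,v_k)\mapsto(x^+,v_1^+,\dots,v_k^+)$ of the scheme of \cite{ZZZ} is
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
&\tilde x=x-\tau\alpha Sg,\qquad x^+=\tilde x/\|\tilde x\|,\\
&\tilde v_i=v_i+\tau\beta\Big(I-xx^\top-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)H(x)v_i+\tau\beta\,xv_i^\top F(x),\\
&\hat v_i=\tilde v_i-(\tilde v_i^\top x^+)x^+,\qquad (v_1^+,\dots,v_k^+)=\text{Gram--Schmidt}(\hat v_1,\dots,\hat v_k).
\end{aligned}\right.
\end{equation}
We write $z_n=\Psi_\tau^n(z_0)$. The scheme needs no change when $\alpha\ne\beta$. Indeed, $\tilde v_i^\top x^+=\tau(\beta-\alpha)v_i^\top F+O(\tau^2)$, so $\hat v_i=v_i+\tau\dot v_i+O(\tau^2)$ with $\dot v_i$ given by (\ref{sd}). These vectors are orthonormal up to $O(\tau^2)$, and the last operation changes them by $O(\tau^2)$.

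Thus (\ref{scheme}) is consistent with (\ref{sd}) and converges with order one on bounded time intervals, uniformly in the initial value. Moreover, $\Psi_\tau(z)$ is a smooth function of $(\tau,z,F(x),H(x))$ for small $\tau$. In local coordinates we therefore have
\begin{equation}\label{cons}
\Psi_\tau(z)=z+\tau f_\tau(z),\qquad f_\tau\to f\ \text{ in } C^1\ \text{ as }\tau\to0,
\end{equation}
where $f$ is the vector field of (\ref{sd}). In particular $\Psi_\tau$ is a diffeomorphism of $\mathcal V$ for small $\tau$. It fixes every steady state of (\ref{sd}).

\section{Auxiliary estimates}
For $e\in\{e_m,-e_m\}$ we use the notation
\[
K=A-a_mI,\qquad \kappa_j=a_j-a_m,\qquad \pi=I-ee^\top,\qquad \zeta(x)=\sum_j|\kappa_j|x_j^2 .
\]
For $x\in\Sp$ with $x^\top e\ge0$ we have
\begin{equation}\label{zeta}
\tfrac12\|x-e\|^2\le\|\pi x\|^2\le\zeta(x)\le\|Kx\|^2 .
\end{equation}

\begin{lemma}\label{cap}
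There is an absolute constant $0<\delta_0\le1/16$ such that the following holds under Assumption B with $\varepsilon$ small. For each $x\in\Sp$ there is $e=\pm e_m$ with
\begin{equation}\label{near}
\|Kx\|\le2(\|g\|+\varepsilon),\qquad \|x-e\|\le3(\|g\|+\varepsilon).
\end{equation}
Each cap $\{\|x-e\|\le\delta_0\}$ contains exactly one critical point $x^*$ of $E$ on $\Sp$, and there are no others. We have $\|Kx^*\|\le2\varepsilon$ and $\|x^*-e\|\le3\varepsilon$. For $x$ in the cap, $y=x-x^*$ satisfies
\begin{equation}\label{lin}
\|g-Ky\|\le\tfrac14\|g\|,\qquad \|y\|\le3\|g\| .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|(A-x^\top Ax\,I)x\|\le\|g\|+\varepsilon$, so some $a_m$ is within $\|g\|+\varepsilon$ of $x^\top Ax$. This and (\ref{zeta}) give (\ref{near}). In particular every critical point lies in a cap.

Write $g=Kx+b-\nu x$ with $\nu=x^\top Kx+x^\top b$. For $p\perp e$ with $\|Kp\|\le2\varepsilon$, let $x=p+(1-\|p\|^2)^{1/2}e$. Then
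\[
\|\nu p-\pi b\|\le(4\varepsilon^2+\varepsilon)2\varepsilon+\varepsilon\le2\varepsilon .
\]
By Brouwer's theorem the map $p\mapsto K^{-1}(\nu p-\pi b)$, with $K$ inverted on $e^\perp$, has a fixed point. At the corresponding point $x^*$ we have $\pi g=0$, and $g\perp x^*$ gives $g=0$. The bounds on $x^*$ follow from (\ref{zeta}).

For $x$ in the cap, $\|y\|\le2\|\pi y\|\le2\|Ky\|$ and
\[
g=Ky+r-(\nu(x)-\nu(x^*))x^*,\qquad r=b(x)-b(x^*)-\nu(x)y .
\]
Since $|\nu(x)|\le\delta_0\|Ky\|+2\varepsilon$, (\ref{b}) gives $\|r\|\le Q\delta_0\|Ky\|$ for $\varepsilon\le\delta_0$. Multiply the identity by $e^\top$, and use $e^\top K=0$, $|e^\top g|=|(e-x)^\top g|\le\delta_0\|g\|$ and $e^\top x^*\ge\frac12$. This yields $|\nu(x)-\nu(x^*)|\le2(\delta_0\|g\|+\|r\|)$. Hence
\[
\|g-Ky\|\le Q\delta_0(\|g\|+\|Ky\|)
\]
with $Q$ independent of $\delta_0$. A small choice of $\delta_0$ proves (\ref{lin}), and (\ref{lin}) implies uniqueness.
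\end{proof}

From now on $\delta_0$ is fixed. For an index set $J$ let $P_J=\sum_{j\in J}e_je_j^\top$. The next estimate does not require $\|Kx\|$ to be small. This is what removes the dependence on $\|A\|$ in Section 4.

\begin{lemma}\label{comp}
Let $(x,P)\in\mathcal M$ and $\zeta=\zeta(x)<1/10$. The compression of $K$ to $x^\perp$ has eigenvalues $\mu_j$, $j\ne m$, with $|\mu_j-\kappa_j|\le2\zeta$. Moreover, for some $J$ with $|J|=k$ and $m\notin J$,
\[
\|P-P_J\|_F\le Q\big(\sqrt\zeta+\|NAP\|_F\big).
\]
\end{lemma}
\begin{proof}
By continuity we may assume that all $x_i\ne0$. For $j\ne m$ and $|\mu-\kappa_j|\le\frac12$ put
\[
h_j(\mu)=\sum_{i\ne j}\frac{x_i^2\kappa_i}{\kappa_i-\mu},\qquad\text{so that}\quad |h_j(\mu)|\le2\zeta .
\]
The map $\mu\mapsto\kappa_j-x_j^2\kappa_j/(1-h_j(\mu))$ sends this interval into itself. It has a fixed point $\mu_j\neq0$, and $0<|\mu_j-\kappa_j|\le2x_j^2|\kappa_j|$. The fixed point equation says that $\sum_ix_i^2\kappa_i/(\kappa_i-\mu_j)=1$, which is the secular equation $x^\top(K-\mu_jI)^{-1}x=0$. Thus $(K-\mu_jI)^{-1}x$ is an eigenvector of the compression. The $\mu_j$ are at least $\frac12$ apart, so they are all its eigenvalues.

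Scale this eigenvector so that its $j$th entry is $1$. For $i\ne j$ its $i$th entry has modulus
\[
\Big|\frac{x_i(\kappa_j-\mu_j)}{x_j(\kappa_i-\mu_j)}\Big|\le\frac{4|x_ix_j\kappa_j|}{|\kappa_i-\kappa_j|}\le4|x_ix_j|\big(1+|\kappa_i\kappa_j|^{1/2}\big),
\]
because $|\kappa_j|\le|\kappa_i-\kappa_j|+|\kappa_i\kappa_j|^{1/2}$. The squares of these bounds, summed over $i$ and $j\ne m$, total at most $32(\zeta+\zeta^2)$. Hence the unit eigenvectors $u_j$ satisfy $\sum_{j\ne m}\|u_j-e_j\|^2\le Q\zeta$, and $\|\sum_{j\in J}u_ju_j^\top-P_J\|_F\le Q\sqrt\zeta$ for every $J\not\ni m$.

The commutator of the compression with $P$ is $NAP-PAN$. In the basis $\{u_j\}$, the off-diagonal part of $P$ therefore has Frobenius norm at most $2\sqrt2\|NAP\|_F$. By the Hoffman--Wielandt inequality, the diagonal of $P$ is within the same distance of a rearrangement of its eigenvalues, which consist of $k$ ones and otherwise zeros. The positions of the ones define $J$.
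\end{proof}

\begin{lemma}\label{hyp}
Under Assumption B with $\varepsilon$ small, the critical points near $\pm e_m$ are nondegenerate of index $m-1$, and the Riemannian Hessian there has simple eigenvalues. System (\ref{sd}) has finitely many steady states, all hyperbolic. At each stable one, $x$ is an index-$k$ saddle point.
\end{lemma}
\begin{proof}
The negative Riemannian Hessian $G$ at $x^*$ is the compression of $K+(H(x^*)-A)-\nu(x^*)I$. By Lemmas \ref{cap} and \ref{comp}, its eigenvalues satisfy $|\lambda_j-\kappa_j|\le Q\varepsilon$ for $j\ne m$. This proves the first claim.

At a steady state $x=x^*$, and induction on $i$ shows that $v_i$ is an eigenvector of $G$, say for $\lambda_{j_i}$. So there are finitely many steady states. Since $g(x^*)=0$, the Jacobian is block triangular. The position block is $-\alpha SG$, with eigenvalues $-\alpha\lambda_j$ for $j\in\{j_1,\dots,j_k\}$ and $\alpha\lambda_j$ for the other $j\neq m$. In the direction block, the component of $v_i$ along the $j$th eigenvector, for $j\notin\{m,j_1,\dots,j_i\}$, has the rate $\beta(\lambda_j-\lambda_{j_i})$. All these numbers are real and nonzero. They are all negative exactly when $m=k+1$ and $j_i=i$ for all $i$.
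\end{proof}

A \emph{label} is a pair $\sigma=(e,J)$ with $e=\pm e_m$, $|J|=k$ and $m\notin J$. Set
\[
S_\sigma=2P_J+ee^\top-I,\qquad \ell_\sigma=\tr(AS_\sigma),\qquad
\mathcal U_\sigma=\{(x,P)\in\mathcal M:\|x-e\|\le\delta_0,\ \|P-P_J\|\le\delta_0\}.
\]
The compact sets $\mathcal U_\sigma$ are pairwise disjoint.

\begin{lemma}\label{iso}
Under Assumption B with $\varepsilon$ small, $\mathcal U_\sigma$ contains at most one steady state of (\ref{red}), and a solution that lies in $\mathcal U_\sigma$ for all $t\in\mathbb R$ is constant. Consequently, a solution that lies in $\mathcal U_\sigma$ for all large $t$, or all large $-t$, converges to that steady state in the corresponding time direction.
\end{lemma}
\begin{proof}
At a steady state, $x=x^*$ and $R=0$, so $P$ is a spectral projector of $G$. Distinct spectral projectors are at distance $1$, which gives uniqueness.

Let $\Phi=-\frac12y^\top S_\sigma Ky$. On $\mathcal U_\sigma$ we have $\|S-S_\sigma\|\le4\delta_0$. Using $S^2g=g$ and (\ref{lin}),
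\[
\dot\Phi=\alpha(Ky)^\top S_\sigma Sg\ge\alpha\big(1-4\delta_0-\tfrac14\big)\|g\|^2\ge\tfrac\alpha2\|g\|^2 .
\]
For a solution that stays in $\mathcal U_\sigma$, $\|g\|^2$ is thus integrable over $\mathbb R$. So $g$, $y$ and $\Phi$ tend to zero along sequences $t\to\pm\infty$. Monotonicity gives $\Phi\equiv0$, hence $x\equiv x^*$. Now $\frac d{dt}\tr(H(x^*)P)=2\beta\|R\|_F^2$. The same argument, with the uniqueness of the steady state, gives $R\equiv0$. The last claim follows because limit sets are invariant.
\end{proof}

We say that a flow is \emph{ordered} if it has finitely many steady states, every solution converges to a steady state as $t\to-\infty$ and as $t\to+\infty$, and there is a real function on the steady states whose value at the forward limit of each nonconstant solution exceeds its value at the backward limit.

A point is \emph{chain recurrent} if, for every $T>0$, it can be joined to itself by finitely many orbit segments of duration at least $T$ with arbitrarily small jumps between them. We use two facts about the set $\mathcal R$ of such points for a flow on a compact metric space \cite[Chapter II]{Con}.
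\begin{itemize}
\item[(C1)] $\mathcal R$ is compact and invariant, it contains all limit sets, and each of its points is chain recurrent for the flow restricted to $\mathcal R$.
\item[(C2)] If the flow is ordered, its steady states form a Morse decomposition, and $\mathcal R$ is the set of steady states.
\end{itemize}
The passage to the scheme in the next lemma follows standard lines; see \cite{SH}.

\begin{lemma}\label{conv}
Suppose that Assumption B holds with $\varepsilon$ small and that (\ref{red}) is ordered.
\begin{itemize}
\item[(i)] System (\ref{sd}) is globally convergent.
\item[(ii)] There is $\tau_0=\tau_0(E,k,\alpha,\beta)>0$ such that, for each $0<\tau\le\tau_0$, every sequence $z_n$ converges to a steady state of (\ref{sd}). For almost every $z_0$, the limiting position is an index-$k$ saddle point.
\item[(iii)] For almost every $z_0=z(0)$, we have $\sup_{n\ge0}\|z(n\tau)-z_n\|=O(\tau)$ as $\tau\to0$. The constant may depend on $z_0,E,k,\alpha,\beta$.
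\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\mathcal R$ be the chain recurrent set of (\ref{sd}). The projection $\mathcal V\to\mathcal M$ preserves chain recurrence. By (C2), $\mathcal R$ lies in the finitely many fibers over the steady states of (\ref{red}). By (C1), each of its points is chain recurrent within its fiber. On such a fiber, with $P^{(l)}=\sum_{i\le l}v_iv_i^\top$,
\[
\frac d{dt}\sum_{l=1}^k\tr\big(H(x^*)P^{(l)}\big)=2\beta\sum_{l=1}^k\big\|(I-x^*x^{*\top}-P^{(l)})H(x^*)P^{(l)}\big\|_F^2 .
\]
The right side vanishes only at steady states, so the flow in the fiber is ordered. Hence $\mathcal R$ is the finite set of steady states. Limit sets are connected, so every solution converges. The stable manifold of an unstable hyperbolic steady state has positive codimension and measure zero. Lemma \ref{hyp} now gives (i).

(ii) At a steady state choose coordinates $z=(z_+,z_-)$, centered there, in which the Jacobian is block diagonal and its two blocks have positive and negative definite symmetric parts. Let $q(z)=\|z_+\|^2-\|z_-\|^2$. By (\ref{cons}), there are an open ball $O$ around the steady state and $c'>0$ such that, for all small $\tau$,
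\[
q(\Psi_\tau z)-q(z)\ge c'\tau\|z\|^2,\qquad z\in O .
\]
A two-sided orbit in $O$ then has $\sum_n\|z_n\|^2<\infty$. So $q$ tends to zero at both ends, and the orbit is the steady state. We choose these balls with disjoint closures.

For small $\tau$, all $\omega$-limit points of $\Psi_\tau$ lie in the union of the balls. Otherwise there are $\tau_l\to0$ and $\omega$-limit points $z^l$ of $\Psi_{\tau_l}$ with $z^l\to z\notin\mathcal R$. Fix $T>0$. Some orbit of $\Psi_{\tau_l}$ passes within $\tau_l$ of $z^l$ at two times more than $T$ apart. Cut the part between them into pieces of duration between $T$ and $3T$. Convergence on bounded intervals turns these pieces into a chain from $z$ to itself whose jumps tend to zero as $l\to\infty$. Thus $z\in\mathcal R$, a contradiction.

An $\omega$-limit set of $\Psi_\tau$ is a union of two-sided orbits. Each stays in one ball, because the steps have size $O(\tau)$. Hence the limit set consists of steady states. These are finitely many fixed points, so the sequence converges. By (\ref{cons}), an unstable steady state is an unstable hyperbolic fixed point of $\Psi_\tau$ for small $\tau$, and its stable manifold has measure zero.

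(iii) Suppose $z(t)$ tends to a stable steady state. In a small ball $O$ around it, $\Psi_\tau$ has Lipschitz constant at most $1-c'\tau$ in the above coordinates, for some $c'>0$. From a fixed time on, both solutions lie in $O$ if $\tau$ is small, and up to that time the error is $O(\tau)$. Afterwards the local errors $O(\tau^2)$ are summed with geometric weights $(1-c'\tau)^n$, which gives $O(\tau)$.
\end{proof}

\section{Index-robust global convergence}
For a quadratic energy, $\tr(AS)$ is a Lyapunov function of the type used in \cite{Bro}. For a perturbed energy its derivative contains the term $-2\alpha g^\top b$, which is not controlled near the critical points when $\alpha/\beta$ is large. We remove this term by a correction. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,\delta_0/4]$ and $0$ on $[\delta_0/2,\infty)$, and define
\[
L=\tr(AS)+2\sum_{x^*}\chi(\|x-x^*\|)\,b(x^*)^\top Sx^*,\qquad D=\alpha\|g\|^2+\beta\|R\|_F^2 .
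\]
The sum runs over the critical points, and at most one of its terms is nonzero.

\begin{lemma}\label{lyap}
Under Assumption A with $\varepsilon$ small, there is an absolute constant $Q_1>0$ such that, for all $\alpha,\beta>0$,
\[
\dot L\ge D-Q_1\beta\varepsilon^2 .
\]
\end{lemma}
\begin{proof}
By (\ref{Sdot}), $\|NAP-R\|_F\le\varepsilon$ and $g^\top Ax=\|g\|^2-g^\top b$,
\[
\frac d{dt}\tr(AS)\ge4\beta\|R\|_F^2-4\beta\varepsilon\|R\|_F+2\alpha\|g\|^2-2\alpha g^\top b(x).
\]
With $b^*=b(x^*)$ we also have
\[
\frac d{dt}\,b^{*\top}Sx^*=2\beta b^{*\top}(R+R^\top)x^*+\alpha(x^\top b^*)(g^\top x^*)+\alpha(g^\top b^*)(x^\top x^*).
\]
Suppose first that $\|x-x^*\|<\delta_0/4$ for some $x^*$. Then (\ref{b}) and (\ref{lin}) give
\[
|g^\top x^*|=|g^\top y|\le3\|g\|^2,\qquad |1-x^\top x^*|\le3\|g\|,\qquad |g^\top(b(x)-b^*)|\le6\varepsilon\|g\|^2 .
\]
Therefore
\begin{equation}\label{Ldot}
\dot L\ge4\beta\|R\|_F^2-Q\beta\varepsilon\|R\|_F+(2-Q\varepsilon)\alpha\|g\|^2 .
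\end{equation}
At all other points, Lemma \ref{cap} gives $3\|g\|+6\varepsilon\ge\delta_0/4$, so $\|g\|\ge\delta_0/24$. Apart from $2\alpha\|g\|^2$, every term containing $\alpha$, including the one from differentiating $\chi$, is then bounded by $Q\alpha\varepsilon\|g\|\le Q\alpha\varepsilon\|g\|^2$. So (\ref{Ldot}) holds everywhere, and Young's inequality completes the proof.
\end{proof}

Thus $L$ can decrease only where $D$ is small. For $0<\delta\le\delta_0$ put $\eta=\delta^5$ and
\[
\mathcal B=\{\|g\|^2+\|R\|_F^2\le2Q_1\eta^2\},\qquad
\mathcal N_\sigma=\{x^\top e\ge0,\ \zeta(x)\le\delta^4,\ \|P-P_J\|_F\le\delta\}.
\]
By (\ref{zeta}), $\mathcal N_\sigma\subset\mathcal U_\sigma$. We next compare the possible loss of $L$ inside $\mathcal B$ with the gain on leaving $\mathcal N_\sigma$.

\begin{lemma}\label{cost}
There is an absolute choice of $\delta$ such that the following holds under Assumption A with $\varepsilon\le\eta$, for all $\alpha,\beta>0$.
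\begin{itemize}
\item[(i)] Each point of $\mathcal B$ lies in exactly one $\mathcal N_\sigma$, and at that point
\[
\zeta\le\delta^4/2,\qquad \|P-P_J\|_F\le\delta/2,\qquad |L-\ell_\sigma|\le\delta^4/100 .
\]
\item[(ii)] If a solution lies in $\mathcal B\cap\mathcal N_\sigma$ at time $t_0$ and first reaches the boundary of $\mathcal N_\sigma$ at time $t_1>t_0$, then $\int_{t_0}^{t_1}D\,dt\ge\delta^4/12$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof $Q$ is independent of $\delta$.

(i) On $\mathcal B$, (\ref{near}) gives $e$ with $\|Kx\|+\|x-e\|\le Q\eta$, so $\zeta\le Q\eta^2$. Also $\|NAP\|_F\le Q\eta$. Lemma \ref{comp} gives $J$ with $\|P-P_J\|_F\le Q\eta$. Next,
\[
\tr(AS)-\ell_\sigma=2\tr\big(A(P-P_J)\big)+x^\top Kx .
\]
To bound this without using $\|A\|$, let $\Pi$ be the oblique projector onto the range of $P$ along the kernel of $P_J$. Then
\[
\Pi-P_J=(I-P_J)\Pi P_J,\qquad \Pi-P=P\Pi(I-P)=\Pi(P_J-P).
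\]
The first identity gives $\tr(A\Pi)=\tr(AP_J)$, since $A$ commutes with $P_J$. The second gives $\|\Pi\|\le2$ and
\[
|\tr\big(A(\Pi-P)\big)|\le2\|(I-P)AP\|_F\|P-P_J\|_F\le Q\eta^2,
\]
where we used $\|(I-P)AP\|_F\le\|NAP\|_F+\|g\|+\varepsilon$. The correction in $L$ has modulus at most $2\varepsilon$. Hence $|L-\ell_\sigma|\le Q\delta^5$, and (i) holds for small $\delta$.

(ii) Suppose first that $\zeta=\delta^4$ at $t_1$. Consider a time interval on which $\zeta$ passes from $\delta^4/2$ to $\delta^4$ and stays between these values. There $\|Kx\|\ge\sqrt\zeta\ge4\varepsilon$. Lemma \ref{cap} gives $\|Kx\|\le\frac54\|g\|+2\varepsilon$, so $\|Kx\|\le3\|g\|$. Thus
\[
|\dot\zeta|\le2\alpha\|Kx\|\|g\|\le6D,
\]
and integration proves the claim.

Otherwise $\|P-P_J\|_F=\delta$ at $t_1$. Consider a time interval on which this distance passes from $\delta/2$ to $\delta$ and stays between these values. There $P$ is at distance at least $\delta/2$ from every coordinate projector of rank $k$. Lemma \ref{comp} gives $\delta/2\le Q(\delta^2+\varepsilon+\|R\|_F)$, so $\|R\|_F\ge\delta/Q$ for small $\delta$.

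The derivative $\dot P$ contains a term of size $\alpha\|g\|$, which $D$ does not control. We use instead $Y=\pi_*P\pi_*$, where $\pi_*=I-x^*x^{*\top}$. Since $\|\pi_*x\|\le\|y\|\le3\|g\|$, (\ref{red}) gives
\[
\|\dot Y\|_F\le2\beta\|R\|_F+6\alpha\|g\|^2\le QD/\delta .
\]
Also $\|Y-P\|_F\le2\|Px^*\|=2\|Py\|\le Q\delta^2$. So $Y$ moves by at least $\delta/4$ over the interval, and $\int D\,dt\ge\delta^2/Q\ge\delta^4/12$ for small $\delta$.
\end{proof}

\begin{theorem}\label{thm1}
There is an absolute constant $c>0$ with the following property. Let $1\le k\le d-2$, and suppose that Assumption A holds with
\begin{equation}\label{cond}
\varepsilon\le c\min\big\{1,\sqrt{\alpha/\beta}\big\}.
\end{equation}
Then $E$ has exactly two index-$k$ saddle points on $\Sp$. Every solution of (\ref{sd}) converges to a steady state, and for almost every initial value $x(t)$ converges to one of these two points. Conclusions (ii) and (iii) of Lemma \ref{conv} hold for the scheme (\ref{scheme}).
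\end{theorem}
\begin{proof}
Take $c=\eta$, with $\delta$ small enough for all the preceding lemmas. By Lemmas \ref{cap}, \ref{hyp} and \ref{conv}, it suffices to show that (\ref{red}) is ordered. Outside $\mathcal B$, (\ref{cond}) gives $D\ge2Q_1\eta^2\min\{\alpha,\beta\}\ge2Q_1\beta\varepsilon^2$. By Lemma \ref{lyap},
\begin{equation}\label{out}
\dot L\ge D/2\ge Q_1\eta^2\min\{\alpha,\beta\}\qquad\text{outside }\mathcal B .
\end{equation}
Since $L$ is bounded, the times at which a given solution is outside $\mathcal B$ form a disjoint union of bounded open intervals. By Lemma \ref{cost}(i), the left and right endpoints of such an interval carry labels $\sigma$ and $\sigma'$. Call the interval an \emph{excursion} if the solution leaves $\mathcal N_\sigma$ during it. For an excursion, Lemma \ref{cost} and (\ref{out}) give
\begin{equation}\label{gain}
\ell_{\sigma'}\ge\ell_\sigma+\frac{\delta^4}{24}-\frac{\delta^4}{50}>\ell_\sigma .
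\end{equation}

Since $D$ is bounded, Lemma \ref{cost}(ii) also bounds the lengths of excursions from below, so they do not accumulate. Between consecutive excursions the solution lies in the union of the disjoint compact sets $\mathcal N_\sigma$, hence in a single one. There are finitely many labels, so by (\ref{gain}) there are finitely many excursions.

The solution therefore lies in some $\mathcal N_{\sigma_\pm}$ for all large $\pm t$. By Lemma \ref{iso} it converges in both time directions. If it has no excursion, it is constant by the same lemma. If it has one, then $\ell_{\sigma_+}>\ell_{\sigma_-}$. Assigning the value $\ell_\sigma$ to the steady state in $\mathcal N_\sigma$ shows that the flow is ordered.
\end{proof}

\section{Attracting cycles under fast relaxation}
We now show that the square root in (\ref{cond}) cannot be improved, for any dimension and any index in our range. The rescaling and the circular orbit in Step 2 below follow the planar analysis of Levitt and Ortner \cite{Lev}.

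\begin{theorem}\label{thm2}
There is an absolute constant $C$ with the following property. For all $1\le k\le d-2$ and $0<\varepsilon\le1$, there is $E\in C^\infty(\mathbb R^d)$ satisfying Assumption A such that (\ref{red}) has a linearly stable periodic orbit whenever
\[
\beta/\alpha\ge C\varepsilon^{-2}.
\]
For each such $\alpha,\beta$ there is a nonempty open set of initial values in $\mathcal V$ from which $\|g\|\ge1/2$ for all $t\ge0$. The same holds for all iterates of (\ref{scheme}) if $\tau$ is sufficiently small.
\end{theorem}
\begin{proof}
\emph{Step 1: the energy.} Let $a_j=k+1-j$ and
\[
f_0=\frac{e_k+e_{k+2}}{\sqrt2},\qquad f_1=\frac{e_k-e_{k+2}}{\sqrt2},\qquad f_2=e_{k+1},\qquad Z=\operatorname{span}\{f_0,f_1,f_2\}.
\]
On $Z$ we have $A=f_0f_1^\top+f_1f_0^\top$. In particular, the $k$th and $(k+1)$th eigenvalues of the Riemannian Hessian of the quadratic energy coincide at $f_0$. Identify $\operatorname{span}\{f_1,f_2\}$ with $\mathbb R^2$, and let $\bar x$ be the projection of $x$ onto it. Fix a smooth function $\chi_0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
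\[
E(x)=-\tfrac12x^\top Ax-u(\bar x)\chi_0(\|\bar x\|/\varrho),\qquad u(y)=\tfrac14(3y_1+y_2)\|y\|^2 .
\]
The perturbation depends on two coordinates, and $u$ is a homogeneous cubic. By scaling, $\|b\|\le Q\varrho^2$ and $\|H-A\|_F\le Q\varrho$. So Assumption A holds for $\varrho=c_1\varepsilon$ with an absolute constant $c_1>0$.

Put $s=\sqrt{\alpha/\beta}$. We shall construct the orbit when $2s\le\varrho$ and $s$ is below an absolute constant. Both conditions follow from $\beta/\alpha\ge C\varepsilon^{-2}$ for a suitable $C$.

\emph{Step 2: a cycle in an invariant submanifold.} For $j\notin\{k,k+1,k+2\}$ we have $F_j(x)=a_jx_j$ and $H(x)e_j=a_je_j$. Hence
\[
\mathcal M_0=\Big\{(x,P)\in\mathcal M:\ x\in Z,\ P=\sum_{i<k}e_ie_i^\top+vv^\top\text{ for a unit vector } v\in Z\Big\}
\]
is invariant. Let $v^\perp$ complete $x,v$ to an orthonormal basis of $Z$. On $\mathcal M_0$,
\[
\dot x=\alpha(I-xx^\top-2vv^\top)F,\qquad \dot v=\beta\big((v^\perp)^\top Hv\big)v^\perp+\alpha(v^\top F)x .
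\]
Write $x=(1-s^2\|y\|^2)^{1/2}f_0+sy$, where now $y\in\mathbb R^2$ and $\|y\|\le2$. Let $w=(\cos\theta,\sin\theta)$, with $\theta$ taken modulo $\pi$, be the direction of the projection of $v$ onto $\mathbb R^2$. Let $w^\perp=(-\sin\theta,\cos\theta)$. Then
\[
v=w-s(y^\top w)f_0+O(s^2),\qquad v^\perp=w^\perp-s(y^\top w^\perp)f_0+O(s^2),
\]
and $F=f_1+O(s)$, $H=A+s\nabla^2u(y)$. With primes denoting derivatives with respect to $\sqrt{\alpha\beta}\,t$, we obtain
\begin{equation}\label{resc}
y'=-(\cos2\theta,\sin2\theta)+O(s),\qquad
\theta'=(w^\perp)^\top\big(\nabla^2u(y)-yf_1^\top-f_1y^\top\big)w+O(s).
\end{equation}
This system is smooth in $(s,y,\theta)$, including at $s=0$, and does not depend on $d$, $k$ or $\varepsilon$.

Up to a multiple of the identity, the matrix in (\ref{resc}) is $yp^\top+py^\top$ with $p=(\frac12,\frac12)$. Put $y=r(\cos\phi,\sin\phi)$ and $\psi=2\theta-\phi$. At $s=0$ the system becomes
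\[
r'=-\cos\psi,\qquad \psi'=r(\cos\psi-\sin\psi)+\frac{\sin\psi}r,\qquad \phi'=-\frac{\sin\psi}r .
\]
It has the periodic orbit $r=1$, $\psi=\pi/2$, on which $\phi'=-1$. The Jacobian of the $(r,\psi)$ equations there is
\[
\begin{pmatrix}0&1\\-2&-1\end{pmatrix},
\]
whose eigenvalues have real part $-\frac12$. Apply the implicit function theorem to the return map. For $s$ below an absolute constant, (\ref{resc}) has a periodic orbit $\Gamma$ with $r=1+O(s)$ that is linearly stable within $\mathcal M_0$.

\emph{Step 3: transverse stability.} Coordinates transverse to $\mathcal M_0$ along $\Gamma$ are, to first order,
\[
\begin{array}{ll}
\xi_j=x_j,\quad \omega_j=v^\top Pe_j,& j>k+2,\\[2pt]
\xi_i=x_i,\quad \omega_i=(v^\perp)^\top Ne_i,& i<k,\\[2pt]
\omega_{ij}=e_i^\top Pe_j,& i<k,\ j>k+2 .
\end{array}
\]
For $j>k+2$ we have $Pe_j=\omega_jv+\sum_{i<k}\omega_{ij}e_i$ to first order, and $Ne_j=e_j-\xi_jx-Pe_j$. Substitution into (\ref{red}) gives the variational equations $\dot\omega_{ij}=\beta(a_j-a_i)\omega_{ij}$, whose solutions decay, and
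\begin{equation}\label{var}
\begin{aligned}
\dot\xi_j&=\alpha\big[(a_j-x^\top F)\xi_j-2(v^\top F)\omega_j\big],\\
\dot\omega_j&=\beta\big[(a_j-v^\top Hv)\omega_j-(v^\top Hx-s^2v^\top F)\xi_j\big].
\end{aligned}
\end{equation}
On $\Gamma$, the quantities $x^\top F$, $v^\top Hv$ and $(v^\perp)^\top Hv^\perp$ are $O(s)$, while $\|F\|$ and $\|Hx\|$ equal $1+O(s)$. Also $a_j\le-2$.

Let $X=\max\{|\xi_j|/\sqrt2,|\omega_j|\}$. An entry attaining this maximum has derivative at most $(-2+\sqrt2+O(s))X$ times $\alpha$ or $\beta$, respectively. For $s$ below an absolute constant, the upper right derivative of $X$ is therefore at most $-\alpha X/2$.

By (\ref{Sdot}), the form of (\ref{red}) is unchanged under $(E,P,N)\mapsto(-E,N,P)$. Hence for $i<k$ the pair $(\xi_i,\omega_i)$ satisfies (\ref{var}) with $(a_j,F,H,v)$ replaced by $(-a_i,-F,-H,v^\perp)$. Since $a_i\ge2$, the same bound applies. All nontrivial Floquet multipliers of $\Gamma$ in $\mathcal M$ thus have modulus less than $1$.

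\emph{Step 4: trapping.} On $\Gamma$ we have $\|g\|=1+O(s)$. By asymptotic stability, there are an open neighborhood $O\subset\mathcal M$ of $\Gamma$ and $T>0$ such that solutions starting in $\overline O$ satisfy $\|g\|\ge3/4$ for all $t\ge0$ and lie in $O$ for $t\in[T,T+1]$. The preimage of $O$ in $\mathcal V$ is the required open set. For small $\tau$, convergence of the scheme on $[0,T+1]$ shows that $\lceil T/\tau\rceil$ steps map this preimage into itself, with $\|g\|\ge1/2$ at each step. Induction completes the proof.
\end{proof}

Theorems \ref{thm1} and \ref{thm2} together prove (\ref{main}). For $\varepsilon\le c$ both apply to the single energy constructed above. For that energy the dynamics is globally convergent when $\beta/\alpha\le c^2\varepsilon^{-2}$ and has an attracting cycle when $\beta/\alpha\ge C\varepsilon^{-2}$.

\section{Spectral-norm analysis for equal relaxation parameters}
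The Frobenius norm can exceed the spectral norm by a factor $\sqrt d$. When $\alpha=\beta$ this loss can be avoided, because $(v_1,\dots,v_k,x)$ then moves by a continuous orthogonal iteration with a state-dependent matrix. For a constant matrix, this is the classical link between the Toda flow and the QR factorization \cite{Sym}. The diagonalization in the proof is the usual perturbation argument for exponential dichotomies \cite{Cop}, with a weighted estimate that makes it independent of $d$.

\begin{theorem}\label{thm3}
There is an absolute constant $c_0>0$ such that all conclusions of Theorem \ref{thm1} hold if $1\le k\le d-2$, $\alpha=\beta$, and Assumption B holds with $\varepsilon\le c_0$.
\end{theorem}
\begin{proof}
We take $\alpha=\beta=1$ and again show that (\ref{red}) is ordered. Along a fixed solution, defined for all $t\in\mathbb R$, let $\pi_x=I-xx^\top$ and
\[
M(t)=A+B(t),\qquad B=\pi_x(H-A)\pi_x+\pi_xb\,x^\top+x\,b^\top\pi_x .
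\]
Then $\|B\|\le2\varepsilon$, $NMP=R$ and $\pi_xMx=g$. By (\ref{red}) and (\ref{Sdot}), both $X=P$ and $X=P+xx^\top$ solve
\[
\dot X=(I-X)MX+XM(I-X).
\]
This is the equation of the orthogonal projector onto a subspace transported by the linear system $\dot y=M(t)y$.

For each $j$, put $K_j=A-a_jI$. We seek a solution $\exp(\int_0^t\vartheta_j)\,(e_j+w_j(t))$ of the linear system with $w_j\perp e_j$. This requires
\[
\vartheta_j=a_j+e_j^\top B(e_j+w_j),\qquad \dot w_j=K_jw_j+\varphi(t,w_j),
\]
where $\varphi(t,w)=B(e_j+w)-\big(e_j^\top B(e_j+w)\big)(e_j+w)$. On the unit ball of $e_j^\perp$, the map $\varphi$ takes values in $e_j^\perp$, and its norm and Lipschitz constant are at most $Q\varepsilon$.

The Green function $\mathcal G(t)$ for bounded solutions of $\dot w=K_jw+\varphi$ in $e_j^\perp$ is diagonal, with entries of modulus at most $e^{-|a_i-a_j||t|}$. Therefore
\[
\int_{\mathbb R}\|\mathcal G(t)\|\,dt\le\int_{\mathbb R}\big\||K_j|^{3/4}\mathcal G(t)\big\|\,dt\le\int_{\mathbb R}\sup_{\lambda\ge1}\lambda^{3/4}e^{-\lambda|t|}\,dt\le Q .
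\]
For small $\varepsilon$, the contraction principle gives a solution of $w_j=\mathcal G*\varphi(\cdot,w_j)$ with $\sup_t\||K_j|^{3/4}w_j(t)\|\le Q\varepsilon$. Let $W(t)$ have the columns $w_j(t)$. Since $|a_i-a_j|\ge|i-j|$, for unit vectors $p,q$ we have
\[
|p^\top Wq|^2\le\Big(\sum_{i\ne j}|i-j|^{3/2}W_{ij}^2q_j^2\Big)\Big(\sum_{i\ne j}|i-j|^{-3/2}p_i^2\Big)\le Q\varepsilon^2 .
\]
Thus $\|W(t)\|\le Q\varepsilon$. The linear system has the fundamental matrix $(I+W(t))\Lambda(t)$, where $\Lambda=\operatorname{diag}(\exp\int_0^t\vartheta_j)$, and $\vartheta_j-\vartheta_{j+1}\ge\frac12$.

For either choice of $X$, let $\tilde X$ be the orthogonal projector onto the range of $(I+W)^{-1}X$. Then $\|X-\tilde X\|\le Q\varepsilon$, and the range of $\tilde X$ is transported by $\Lambda$. Hence
\[
\frac d{dt}\tr(A\tilde X)=\sum_{i,j}(a_i-a_j)(\vartheta_i-\vartheta_j)\tilde X_{ij}^2\ge\frac12\sum_{i\ne j}\tilde X_{ij}^2 .
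\]
The last sum is integrable and has a bounded derivative, so it tends to zero as $t\to\pm\infty$. Thus $\tilde X$ converges to a coordinate projector in each time direction. The forward limit of $\tr(A\tilde X)$ exceeds the backward limit unless $\tilde X$ is a constant coordinate projector.

The two ranges are nested, so the limits have the form $P_{J_\pm}$ and $P_{J_\pm\cup\{m_\pm\}}$. For small $\varepsilon$, the solution therefore lies in some $\mathcal U_{\sigma_\pm}$ for all large $\pm t$, and it converges in both directions by Lemma \ref{iso}. Since
\[
\ell_\sigma=\tr(AP_J)+\tr(AP_{J\cup\{m\}})-\tr A,
\]
we have $\ell_{\sigma_+}>\ell_{\sigma_-}$ unless both projectors $\tilde X$ are constant coordinate projectors. In that case the solution stays in one $\mathcal U_\sigma$ and is constant by Lemma \ref{iso}. So the flow is ordered, and Lemma \ref{conv} applies.
\end{proof}

\section{Concluding remarks}
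For energies satisfying Assumption A with small $\varepsilon$, the largest ratio $\beta/\alpha$ up to which global convergence is guaranteed has the exact order $\varepsilon^{-2}$, uniformly in the dimension and in $1\le k\le d-2$. This is a worst-case statement, and a particular energy may tolerate larger ratios. The choice $\alpha=\beta$ made in \cite{ZZZ} tolerates a perturbation of a fixed relative size, even in the spectral norm.

Three points remain open. We have not determined the best constants in (\ref{main}). We do not know whether Theorem \ref{thm1} holds under Assumption B for all ratios. Finally, the index-robustness proved here concerns the admissible energies and ratios. The step size bound and the error constant in Lemma \ref{conv} come from compactness, and we have not estimated their dependence on $d$ and $k$.

\end{document}
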